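# When Separate Learners Suffice for Multigroup Learning and Fair Abstention

Claude

*Autonomous unpublished manuscript*

## Abstract

A multigroup learner must compete with a class of models $\mathcal C$ on every group in a class $\mathcal G$. When the groups are too numerous to list, general-purpose algorithms assume a joint learner for pairs of a model and a group. Casacuberta and Kanade asked whether separate learners for the two classes are enough. We characterize the group classes for which they are, for reductions that use the learner for $\mathcal C$ as a black box.

Multigroup learning has a polynomial-time black-box reduction if and only if $\mathcal G$ is agnostically learnable in polynomial time from statistical queries and unlabeled examples. In particular, efficient agnostic learning is closed under intersection whenever one of the two learners is of this kind.

We also determine, up to polynomial losses, the number of examples and oracle calls needed under each fixed marginal. For multigroup learning it is governed by the approximate linear dimension of $\mathcal G$, even if the oracle is an exact empirical risk minimizer. For fair abstention it is governed by a one-sided form of linear approximation. For halfspace groups under a finely discretized Gaussian in $n$ dimensions, and small $\epsilon\ge n^{-1/5}$, the two costs are $n^{\Theta(\epsilon^{-2})}$ and $n^{\tilde\Theta(\epsilon^{-2/3})}$.

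## 1 Introduction

A classifier that may abstain can be made very accurate, but it may reach that accuracy by refusing to serve some part of the population. Casacuberta and Kanade [5] address this with *multigroup selective classification*, which we also call *fair abstention*. The classifier must rarely err. On each group $g\in\mathcal G$, it must also abstain little more than the best error-free rule that can be built from $\mathcal C$. They construct such classifiers from a weak agnostic learner for the product class $\mathcal C\cdot\mathcal G$.

A similar assumption appears in *multigroup learning* [21, 22], where one predictor must be nearly as accurate on each group as the best model for that group. Algorithms for general classes either enumerate the groups [1, 21, 22] or optimize jointly over groups and models [7, 13, 20]. The joint oracle is a substantial assumption. One may have a good procedure for fitting models, and another for auditing groups, with no way to search over both at once. Whether separate learners suffice is left open in [5].

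In this work, we answer the question for black-box reductions, one group class at a time.

**Separate learners suffice if the one for $\mathcal G$ uses statistical queries.** An efficient statistical query (SQ) learner for $\mathcal G$, together with an arbitrary efficient weak agnostic learner for $\mathcal C$, gives an efficient weak agnostic learner for $\mathcal C\cdot\mathcal G$ (Theorem 3.1).

**Every efficient reduction contains such a learner.** Any polynomial-time black-box reduction for multigroup learning can be converted into a polynomial-time SQ learner for $\mathcal G$ that also uses unlabeled examples (Theorem 4.1). The reduction itself need not be an SQ algorithm. It may inspect individual labels, invent data, and call the learner adaptively on any dataset.

**The oracle cost is a geometric property of the groups.** Multigroup learning needs few examples and calls exactly when the groups lie close, in $L_1$, to a subspace of low dimension. Fair abstention needs few exactly when they have low-weight one-sided linear approximations (Corollary 4.4). For Gaussian halfspace groups, this lowers the power of $1/\epsilon$ in the exponent from $2$ to $2/3$ (Theorem 5.1).

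The main text gives the statements and the ideas. Complete proofs are in the appendix.

### 1.1 Related work

**Oracles for multigroup learning.** The closest result is due to Okoroafor [20], who shows that an oracle optimizing over pairs cannot in general be implemented from separate empirical risk minimization (ERM) oracles. Our lower bounds concern the learning tasks themselves, apply to each group class individually, and have matching upper bounds.

**Reliable learning.** Fair abstention extends the reliable learning model of Kalai, Kanade, and Mansour [16]. One-sided polynomial approximation was introduced to that model by Kanade and Thaler [17]. Our one-sided width is an average-case version of their notion, with arbitrary features. The construction in [5] from a learner for $\mathcal C$ alone has cost polynomial in $|\mathcal G|$.

**Statistical queries.** The SQ model is due to Kearns [18], and Feldman and Kanade [12] study it with access to unlabeled data. Its links to near-orthogonality and $L_1$ approximation are known [2, 6, 11]. We borrow two ideas from this literature. The first is to run an SQ learner as though the labels were random [4, 11]. The second is to reduce correlations among several examples to correlations with one example [3].

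## 2 Notation & Preliminaries

The domain $\mathcal X$ is countable. In statements about running time, its points have $n$-bit encodings. Examples $(x,Y)\in\mathcal X\times\{\pm1\}$ follow a distribution $\mathcal D$ with marginal $\mu$. We write $f^*(x)=\mathbb E[Y\mid x]$ and $\langle f,f'\rangle=\mathbb E_\mu[ff']$. The unweighted sum $\sum_x w(x)f(x)$ is written $w\cdot f$.

Groups take values in $\{0,1\}$ and concepts in $\{\pm1\}$. The class $\mathcal C$ contains the constants and is closed under negation. We let $\mathcal C\cdot\mathcal G=\{cg:c\in\mathcal C,\ g\in\mathcal G\}$.

### 2.1 Multigroup learning and fair abstention

**Definition 2.1** (Multigroup learning). The goal is to output $h:\mathcal X\to[-1,1]$ with
$$\mathbb E[g(x)\,Y\,(c(x)-h(x))]\le2\epsilon\qquad\text{for all }g\in\mathcal G,\ c\in\mathcal C.$$
That is, the excess error on each group, weighted by the mass of the group, is at most $\epsilon$.

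Call a pair $c_+,c_-\in\mathcal C$ *reliable on $g$* if, within $g$, the concept $c_+$ has no false positives and $c_-$ has no false negatives. The pair predicts where its members agree and abstains elsewhere.

**Definition 2.2** (Fair abstention [5]). The goal is to output $h:\mathcal X\to[-1,1]\cup\{?\}$ satisfying:

1. $\mathbb E\big[\mathbb 1[h\ne{?}]\,(1-Yh)/2\big]\le\epsilon$.
2. $\mu(g=1,\ h={?})\le\mu(g=1,\ c_+\ne c_-)+\epsilon$ for every $g\in\mathcal G$ and every pair reliable on $g$.

**Remark 2.1.** This is the guarantee established in the proof of Theorem 4.1 of [5]. The definition displayed there can also be read as allowing only pairs that are reliable on the whole domain. Under that weaker reading a learner for $\mathcal C$ always suffices, as noted after Lemma A.2.

### 2.2 Learners and reductions

A learner receives $\alpha\in(0,1]$ and i.i.d. examples $(x,z)$ with $z\in\{\pm1\}$. It returns $h:\mathcal X\to[-1,1]$, and its guarantee holds with probability at least $2/3$.

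- An *agnostic learner* for $\mathcal C$ achieves $\mathbb E[zh]\ge\sup_{c\in\mathcal C}\mathbb E[zc]-\alpha$. It has *size $d$* if $\lceil d/\alpha^4\rceil$ examples suffice on every distribution.
- A *weak agnostic learner* achieves $\mathbb E[zh]\ge\beta(\alpha)>0$ whenever some member of its class has correlation at least $\alpha$ with $z$.
- An *SQ learner* for $\mathcal G$ is an agnostic learner for $\{2g-1:g\in\mathcal G\}$ that sees labels only through queries $\psi:\mathcal X\times\{\pm1\}\to[-1,1]$. Each query returns $\mathbb E\psi$ up to a stated tolerance. Throughout, an SQ learner may also draw unlabeled examples.

A learner is *efficient* if its running time, the time to evaluate its output and queries, $1/\beta$, and its inverse tolerance are polynomial in $n$ and $1/\alpha$.

**Definition 2.3** (Black-box reduction). Fix $\mathcal G$, $\mu$, $\epsilon$, and one of the two tasks. Let $K\ge1$, and let $b\ge1$ be an integer. A *$(K,b)$-reduction* receives $d$, examples from $\mathcal D$, and oracle access to an agnostic learner of size $d$ for an unknown class $\mathcal C$. It uses at most $Kd^b$ examples and at most $Kd^b$ calls. It solves the task with probability at least $2/3$, for every $\mathcal C$, every such learner, and every $\mathcal D$ with marginal $\mu$.

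The reduction may submit any finite dataset and any $\alpha$. Unless we bound its running time, it knows $\mathcal G$ and $\mu$ and has unlimited computation, so it can implement any oracle for $\mathcal G$. A *polynomial-time* reduction is a uniform algorithm running in time $\mathrm{poly}(n,1/\epsilon,d)$, where calls and evaluations of returned hypotheses have unit cost.

The exponent $4$ in the definition of size is a normalization. Our upper bounds work with any polynomial sample complexity.

An *ERM reduction* instead has an oracle that returns an exact maximizer of $w\cdot c$ over a finite class $\mathcal C$, for any finitely supported $w$. Here $d=\log_2|\mathcal C|$.

### 2.3 Widths of a group class

For a group $g$ and a real function $P$, define
$$\mathrm{dist}(g,P)=\mathbb E|g-P|,\qquad \mathrm{dist}^+(g,P)=\mathbb E\big[(1-g)|P|+g\,(1-P)_+\big].$$
The second quantity does not penalize $P$ for exceeding $1$ inside the group.

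**Definition 2.4** (Width). The *width* $W_\mu(\mathcal G,\epsilon)$ is the least $B$ for which there are features $\phi_1,\dots,\phi_B:\mathcal X\to[-1,1]$, not necessarily distinct, such that every $g\in\mathcal G$ has a combination $P=\sum_j a_j\phi_j$ with $|a_j|\le1$ and $\mathrm{dist}(g,P)\le\epsilon$. The *one-sided width* $W^+_\mu(\mathcal G,\epsilon)$ is defined in the same way with $\mathrm{dist}^+$.

We have $W^+\le W\le|\mathcal G|$.

## 3 Building Multigroup Learners from Separate Learners

**Theorem 3.1** (Composing learners). *Suppose that $\mathcal G$ has an efficient SQ learner and $\mathcal C$ has an efficient weak agnostic learner. Then $\mathcal C\cdot\mathcal G$ has an efficient weak agnostic learner. Consequently, multigroup learning, fair abstention, and agnostic learning of the intersections $c\wedge g$ are all possible in polynomial time. The construction is black-box and runs both learners only on the original marginal $\mu$.*

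*Proof sketch.* Run the learner for $\mathcal G$ as though the labels were fair coins, and record its queries and its output. If $cg$ correlates with $z$, then $g$ correlates with $cz$. The learner would have had to notice the labels $cz$, so some recorded function $\phi$ correlates with them. Equivalently, $c$ correlates with $\phi z$, and the learner for $\mathcal C$ can exploit this. The recorded list does not depend on the unknown $c$. ∎

The same approach works with any list of features that approximates the groups. For fair abstention, the relevant residual is nonnegative inside the group, so a one-sided approximation is enough.

**Theorem 3.2** (Upper bounds). *For all $\mathcal G$, $\mu$, and $\epsilon\in(0,1)$ for which the relevant width is finite, there is a $(K,1)$-reduction*

1. *for multigroup learning, with $K=\mathrm{poly}(W_\mu(\mathcal G,\epsilon/4),1/\epsilon)$;*
2. *for fair abstention, with $K=\mathrm{poly}(W^+_\mu(\mathcal G,\epsilon^2/8),1/\epsilon)$.*

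## 4 Extracting Statistical Queries from Reductions

Our main results are converses to both theorems.

**Theorem 4.1** (Characterization of efficient reductions). *Fix any family of marginals, such as a single marginal for each $n$, or all marginals. Over this family, multigroup learning for $\mathcal G$ has a polynomial-time black-box reduction if and only if $\mathcal G$ has an efficient SQ learner.*

**Theorem 4.2** (Lower bounds). *For each $b$ there is a constant $C_b$ such that:*

1. *A $(K,b)$-reduction for multigroup learning implies $W_\mu(\mathcal G,4\epsilon)\le(C_bK/\epsilon)^{O(b^2)}$. The same holds for ERM reductions.*
2. *A $(K,b)$-reduction for fair abstention implies $W^+_\mu(\mathcal G,4\epsilon)\le(C_bK/\epsilon)^{O(b^2)}$.*

Both converses follow from one proposition. Call $y:\mathcal X\to[-1,1]$ a *$\gamma$-witness* if $\langle y,g\rangle\ge\gamma$ for some $g\in\mathcal G$. Call it *one-sided* if also $y\ge0$ on that group.

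**Proposition 4.3** (Extraction). *Consider a $(K,b)$-reduction for either task. Let $R\ge\max\{K/\epsilon,R_0(b)\}$ be a perfect square, where $R_0(b)$ is a sufficiently large constant, and put $a=(b+2)(2b+10)$. Let $y_1,\dots,y_N$ be $4\epsilon$-witnesses with $N\le2^R$, one-sided if the task is fair abstention. Then there is a random function $\phi:\mathcal X\to[-1,1]$ with*
$$\mathbb E_\phi|\langle y_i,\phi\rangle|\ge R^{-a}\qquad\text{for every }i.$$
*For multigroup learning, the law of $\phi$ does not depend on the witnesses. If in addition the reduction runs in polynomial time, then $\phi$ can be sampled from unlabeled examples, and evaluated, in time $\mathrm{poly}(n,R)$.*

*Proof sketch.* Label the domain at random, and plant a concept whose expected agreement with the label at $x$ is $y(x)$. The labeled examples then carry no information about $y$, and the reduction can solve its task only by obtaining the planted concept from the learner.

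We design a valid learner that withholds this concept unless it fits the submitted dataset much better than chance. The reduction must therefore produce weights on its sample that correlate with $y$, without having seen anything about $y$. These weights may depend on the whole sample in an unstable way. A moment calculation nevertheless turns them into a function of a single point that correlates with $y$. ∎

Let $D_\mu(\mathcal G,\epsilon)$ be the least dimension of a subspace of $L_1(\mu)$ that comes within distance $\epsilon$ of every group. A family $(\mathcal G_n,\mu_n)$ has *polynomial cost* for a task if it admits $(K,b)$-reductions with $b$ constant and $K=\mathrm{poly}(n,1/\epsilon)$.

**Corollary 4.4** (Characterization of oracle cost). *Multigroup learning has polynomial cost if and only if $D_{\mu_n}(\mathcal G_n,\epsilon)\le\mathrm{poly}(n,1/\epsilon)$. This holds both for agnostic learners and for ERM oracles. Fair abstention from agnostic learners has polynomial cost if and only if $W^+_{\mu_n}(\mathcal G_n,\epsilon)\le\mathrm{poly}(n,1/\epsilon)$.*

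## 5 The Cost of Abstaining Fairly

**Theorem 5.1.** *Fix $b$. Let $n$ be large and $n^{-1/5}\le\epsilon\le\epsilon_0(b)$, for a small constant $\epsilon_0(b)$. The least $K$ for which a $(K,b)$-reduction exists is as follows. Implicit constants may depend on $b$, and the Gaussian is rounded to a sufficiently fine grid.*

| Groups | Marginal | Multigroup learning | Fair abstention |
|---|---|---|---|
| Parities | uniform on $\{\pm1\}^n$ | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ |
| Conjunctions | uniform on $\{\pm1\}^n$ | $n^{\Theta(\log(1/\epsilon))}$ | $n^{\Theta(\log(1/\epsilon))}$ |
| Halfspaces | $N(0,I_n)$ | $n^{\Theta(\epsilon^{-2})}$ | $n^{\tilde\Theta(\epsilon^{-2/3})}$ |

*In the last entry, the exponent is $\Omega(\epsilon^{-2/3})$ and $O(\epsilon^{-2/3}\log^{4/3}(1/\epsilon))$.*

The first row shows that a polynomial dependence on $|\mathcal G|$ is unavoidable in general. The second rules out polynomial cost for the standard class of intersectional groups.

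The third row separates the two tasks. It also distinguishes fair abstention from reliable learning of the groups themselves, where the exponent of $n$ is only logarithmic in $1/\epsilon$ [10].

## 6 Conclusion and Future Work

**Running time of fair abstention.** For multigroup learning we characterize both oracle cost and running time. For fair abstention we characterize only oracle cost. An algorithmic counterpart of one-sided width remains to be found.

**Other oracles.** Our lower bound for fair abstention does not cover exact ERM. We also do not know which group classes can be handled with only a reliable learner for $\mathcal C$.

**Using the structure of the models.** Our lower bounds concern reductions that work for every $\mathcal C$. They leave room for algorithms designed for a particular pair of classes.

## A Deferred Proofs from Section 3

### A.1 From weak learners to the two tasks

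The first lemma is the standard multiaccuracy iteration [14], implemented by relabeling as in [15]. Let $\mathcal K$ consist of the four functions $1$, $\mathrm{sign}(t)$, $\mathbb 1[t\ge1-\epsilon]$, and $\mathbb 1[t\le\epsilon-1]$.

**Lemma A.1.** *Let $\mathcal F$ be a class of $[-1,1]$-valued functions, closed under negation, with a weak agnostic learner. Given $\tau\in(0,1)$, put $\gamma=\min\{\tau,2\beta(\tau/2)\}$. With $\mathrm{poly}(1/\gamma)$ calls and further examples, we can find, with probability $0.9$, a predictor $p:\mathcal X\to[-1,1]$ such that*
$$\big|\mathbb E[f\,\kappa(p)\,(Y-p)]\big|\le\tau\qquad\text{for all }f\in\mathcal F\cup\{1\},\ \kappa\in\mathcal K.\tag{1}$$
*If the weak learner sees labels only through statistical queries, so does this procedure.*

*Proof.* Start with $p=0$. In each round, for each $\kappa$, run the learner with $\alpha=\tau/2$ on random labels $z$ satisfying $\mathbb E[z\mid x,Y]=\kappa(p)(Y-p)/2$. Repeat the call logarithmically many times. The candidates are the functions $\pm\kappa(p)$ and $\kappa(p)h$, for the returned hypotheses $h$. If (1) fails, then with high probability some candidate $u$ has $\mathbb E[u(Y-p)]\ge\gamma$.

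Estimate these correlations to within $\gamma/4$. If no estimate reaches $3\gamma/4$, stop. Otherwise replace $p$ by $p+\gamma u/2$, clipped to $[-1,1]$, for a candidate $u$ that reaches it. This lowers $\mathbb E(Y-p)^2$ by at least $\gamma^2/4$, so there are at most $4/\gamma^2$ updates.

A statistical query to the relabeled distribution is also a statistical query to $\mathcal D$, which gives the last claim. ∎

Since $\mathbb E[pf]\le\mathbb E|p|$ for every $\pm1$-valued $f$, condition (1) also gives
$$\mathbb E[Yf]\le\mathbb E[Y\,\mathrm{sign}(p)]+4\tau\tag{2}$$
whenever $f$ is $\pm1$-valued and is a signed sum of three members of $\mathcal F\cup\{1\}$.

Following [5], let $h_p$ predict $1$ if $p\ge1-\epsilon$, predict $-1$ if $p\le\epsilon-1$, and abstain otherwise.

**Lemma A.2.** *Suppose that (1) holds for $\mathcal F=\mathcal C\cdot\Phi$, where $\Phi$ is a set of features. Let $P=\sum_{\phi\in\Phi}a_\phi\phi$, with $\sum|a_\phi|\le B$ and $B\ge1$.*

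1. *If $\tau\le\epsilon/(2B)$ and $\mathrm{dist}(g,P)\le\epsilon/4$, then $\mathrm{sign}(p)$ satisfies Definition 2.1 on $g$.*
2. *If $\tau\le\epsilon^2/(4B)$, then $h_p$ has error at most $\epsilon$. If also $\mathrm{dist}^+(g,P)\le\epsilon^2/8$, then $h_p$ satisfies the abstention condition on $g$.*

*Proof.* For the first part, let $h=\mathrm{sign}(p)$ and $y=(f^*-p)(c-h)$. Then $|y|\le4$, and $|\langle y,\phi\rangle|\le2\tau$ for all $\phi\in\Phi$. Since $p(c-h)\le0$,
$$\mathbb E[gY(c-h)]\le\langle y,g\rangle\le2\tau B+4\,\mathrm{dist}(g,P)\le2\epsilon.$$

For the second part, (1) bounds the false positive probability of $h_p$ by $(\epsilon/2)\mu(h_p=1)+\tau/2$. False negatives are symmetric, so the error is at most $\epsilon/2+\tau\le\epsilon$.

Fix a pair that is reliable on $g$, and set
$$y=(1+c_+)(f^*-p)/4,\qquad U=\{g=1,\ c_+=1,\ h_p\ne1\}.$$
We have $f^*=1$ wherever $g=c_+=1$. Hence
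$$|y|\le1,\qquad y\ge0\text{ on }g,\qquad y\ge\epsilon/2\text{ on }U,\qquad\langle y,P\rangle\le B\tau/2\le\epsilon^2/8.\tag{3}$$
It follows that
$$(\epsilon/2)\,\mu(U)\le\langle y,g\rangle\le\langle y,P\rangle+\mathrm{dist}^+(g,P)\le\epsilon^2/4.$$
Thus $\mu(U)\le\epsilon/2$, and the same bound holds for the corresponding set for $c_-$. Every point of $g$ at which the pair predicts and $h_p$ abstains lies in one of these two sets. ∎

For pairs that are reliable on the whole domain, take $\Phi=\{1\}$ and $g=P=1$. The two sets then have total mass at most $\epsilon$, which gives the abstention condition on every group at once. This justifies Remark 2.1.

*Proof of Theorem 3.2.* Let $\Phi$ be the list in Definition 2.4. To weakly learn $\mathcal C\cdot\Phi$, run the learner for $\mathcal C$ on labels with conditional mean $\phi(x)z$, for each $\phi\in\Phi$. Among the resulting products $\phi h$, choose the best on fresh examples. An agnostic learner gives $\beta(\alpha)=\Omega(\alpha)$ in this way. Now apply Lemmas A.1 and A.2. Each call uses $d\cdot\mathrm{poly}(B,1/\epsilon)$ examples. ∎

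### A.2 Proof of Theorem 3.1

Suppose that $\mathbb E[zcg]\ge\alpha$. Put $y(x)=c(x)\,\mathbb E[z\mid x]$, so that $\langle y,g\rangle\ge\alpha$.

Run the SQ learner with accuracy $\alpha/2$, and let $\eta$ be its tolerance. Write each query as $\psi(x,z)=\psi_0(x)+z\psi_1(x)$. Answer it with an estimate of $\mathbb E\psi_0$ from unlabeled examples. With probability $0.99$, all these estimates are accurate to within $\eta/2$. Let $\Phi$ contain the functions $\psi_1$, the learner's output, and the constant $1$.

For the analysis, consider a second run with the same randomness, on the distribution with marginal $\mu$ and label mean $y$. Its oracle returns our estimate when that is a legal answer, and the exact expectation otherwise. This oracle is valid. With probability at least $2/3$, the output $h$ of the second run therefore satisfies
$$\langle y,h\rangle+\langle y,1\rangle\ge2\langle y,g\rangle-\alpha/2\ge3\alpha/2.$$

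If the two runs coincide, then $h\in\Phi$. If they do not, the first query answered differently has $|\langle y,\psi_1\rangle|>\eta/2$. So with probability at least $0.6$, some $\phi\in\Phi$ has
$$|\mathbb E[z\phi c]|=|\langle y,\phi\rangle|\ge\alpha':=\min\{\eta,\alpha\}/2.$$

For each $\phi\in\Phi$, run the learner for $\mathcal C$ at accuracy $\alpha'$ on labels with conditional mean $\phi(x)z$. With constant probability, one of the products $\phi h$ has correlation at least $\beta(\alpha')$ with $z$. Repetition and validation give a weak agnostic learner for $\mathcal C\cdot\mathcal G$.

The two tasks follow from Lemmas A.1 and A.2 with $\Phi=\mathcal G$, $P=g$, and $B=1$. The intersection $c\wedge g$ has the $\pm1$ form $cg+g-1$, so (2) gives an agnostic learner for intersections. ∎

## B Deferred Proofs from Section 4

### B.1 Proof of Proposition 4.3

Set $d=c_0R$ for a large absolute constant $c_0$, and let
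$$m=R^{b+2},\qquad k=2b+6.$$
For $R_0(b)$ large enough, the reduction uses at most $Kd^b\le m$ examples and calls. We enforce these limits, and any time limit, on every run. Below, $o(1)$ denotes a quantity that tends to zero as $R$ grows, at a rate depending only on $b$.

Call $x$ *heavy* if $\mu(x)>m^{-3}$, and *light* otherwise. Let $y_i'$ equal $y_i$ on light points and $0$ on heavy points. Set $\rho_i\equiv1$ for multigroup learning and $\rho_i=|y_i'|$ for fair abstention. The *base functions* are $\pm1$ and $\pm(1-\rho_i)$ for $i\le N$.

**Step 1: the null learner.** Given $\alpha$ and a dataset of size $M$, let $w(x)$ be the sum of the labels attached to $x$, divided by $M$. Thus $\sum_x|w(x)|\le1$. Define
$$T=\{x:|w(x)|>\alpha^2/R\},\qquad v=\frac{\sqrt R}{\alpha}\,w\,\mathbb 1_{\mathcal X\setminus T}.$$
Then $|T|\le R/\alpha^2$ and $\sum_xv(x)^2\le1$.

The null learner returns a hypothesis $h_0$ that equals $\mathrm{sign}(w)$ on $T$. Off $T$, it equals a base function $e$ maximizing $v\cdot e$.

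**Step 2: the random function.** In the *null run*, the reduction receives $x_1,\dots,x_m\sim\mu$ with independent fair labels $Y_1,\dots,Y_m$, and the null learner answers its calls.

Let $v^j$ be the vector $v$ from call $j$, or zero if there is no such call. Put $u^j_t=v^j(x_t)Y_t$ if $t$ is the first occurrence of the point $x_t$, and $u^j_t=0$ otherwise. Then $\sum_t(u^j_t)^2\le1$.

Sample $\phi$ by one of the following two procedures, each with probability $1/2$.

- **(a)** Output the indicator of a random point drawn from $\mu$.
- **(b)** Draw $j\in[m]$ and $(t_1,\dots,t_k)\in[m]^k$ uniformly. If no index occurs exactly once in the tuple, output $0$. Otherwise let $t$ be the first such index, and draw all the randomness of a null run. Let $\phi(x)$ be the value of $\prod_{l=1}^k u^j_{t_l}$ when that run is repeated with $x_t$ replaced by $x$.

For multigroup learning, the base functions are $-1$, $0$, and $1$. The sampler then does not depend on the witnesses, and it is efficient if the reduction is.

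Fix $i$, drop this index, and let $g$ be the group of the witness $y$. Suppose, for a contradiction, that
$$\delta:=\mathbb E|\langle y,\phi\rangle|<m^{-k-4}=R^{-a}.$$
Procedure (a) gives $\sum_x\mu(x)^2|y(x)|\le2\delta$, and hence
$$\mathbb E|y-y'|\le2m^3\delta.\tag{4}$$
Under procedure (b), the mean of $|\langle y',\phi\rangle|$ is therefore at most $2\delta+2m^3\delta\le4m^3\delta$.

**Step 3: the submitted weights miss the witness.** Let $Z_j=\sum_tu^j_t\,y'(x_t)$, and expand $Z_j^k$ as a sum over tuples.

First consider tuples in which every index that occurs does so at least twice. Group them by the partition of $[k]$ that they induce. We have $\sum_t|u^j_t|^r\le1$ for all $r\ge2$, so each partition contributes at most $1$. These tuples contribute at most $k^k$ in total.

In any other tuple, let $t$ be the first index that occurs exactly once. Condition on all the randomness except $x_t$. The conditional expectation of the term is
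$$\langle y',\phi\rangle\prod_{l:\,t_l\ne t}y'(x_{t_l}),$$
where $\phi$ is the function from procedure (b). Its absolute value is at most $|\langle y',\phi\rangle|$. Summing over calls and tuples gives
$$\sum_{j=1}^m\mathbb E Z_j^k\le mk^k+m^{k+1}\cdot4m^3\delta\le m(k^k+1).$$
Since $k$ is even, Markov's inequality yields
$$\Pr\big[\max_j|Z_j|\ge\sqrt R/4\big]\le m(k^k+1)(16/R)^{b+3}=o(1).\tag{5}$$

**Step 4: a planted instance.** Independently for every $x$, draw a fair sign $\xi(x)$. Also draw, independently, $\sigma(x)\in\{-1,0,1\}$ with $\mathbb E\sigma(x)=y'(x)$ and $\mathbb E|\sigma(x)|=\rho(x)$.

Under $\mathcal D$, a light point $x$ has label $\xi(x)$, and a heavy point receives a fresh fair label on each draw. Define
$$s=\sigma\xi,\qquad c_+=s+|s|-1,\qquad c_-=s-|s|+1,\qquad\mathcal C=\{\pm1,\pm c_+,\pm c_-\}.$$
Both concepts are $\pm1$-valued. They agree exactly where $s\ne0$, and their average is $s$. For fair abstention, $\sigma$ vanishes on heavy points and is nonnegative on $g$, so the pair is reliable on $g$.

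The *real learner* returns $h_0$ unless $\max_{c\in\mathcal C}w\cdot c>w\cdot h_0+\alpha/2$. In that case it returns a maximizing concept.

We check that this is an agnostic learner of size $d$ on every distribution. Let $w^*=\mathbb Ew$, so that $w^*\cdot h$ is the true correlation of $h$. Then $\mathbb E\|w-w^*\|_2^2\le1/M$.

Every possible output differs from one of at most $2N+6$ fixed functions on at most $R/\alpha^2$ points. By Hoeffding's inequality and Cauchy–Schwarz, with probability at least $2/3$, all possible outputs $h$ and all $h\in\mathcal C$ satisfy
$$|(w-w^*)\cdot h|=O\left(\sqrt{\frac{\log(2N+6)}{M}}+\sqrt{\frac{R}{\alpha^2M}}\right).$$
Since $N\le2^R$, this is at most $\alpha/4$ when $M\ge c_0R/\alpha^4$. The output is empirically within $\alpha/2$ of the best concept, so the learner is valid.

**Step 5: the real run equals the null run.** Generate the null run first. At each sampled light point, let $\xi$ equal the label of its first occurrence. Draw the rest of $\xi$, and all of $\sigma$, independently. The instance then has the distribution of Step 4, independently of the sample points.

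Unless a light point is sampled twice, the null examples coincide with a true sample from $\mathcal D$. The exception has probability at most $m^2\cdot m^{-3}=o(1)$.

Condition on the null run. The values $c_+(x)$ are independent across $x$, and $v^j\cdot(c_++1-\rho)$ has mean $Z_j$. The same holds for $v^j\cdot(c_--1+\rho)$. By Hoeffding's inequality, each of these deviates from $Z_j$ by $\sqrt R/4$ or more with probability at most $2e^{-R/32}$.

Together with (5), this shows that the following holds with probability $1-o(1)$. For every call $j$ and every $c\in\mathcal C$, some base function $e$ satisfies $v^j\cdot(c-e)\le\sqrt R/2$. Since $h_0$ is optimal on $T$ and uses the best base function off $T$,
$$w\cdot c-w\cdot h_0\le\frac{\alpha}{\sqrt R}\,v^j\cdot(c-e)\le\alpha/2.$$
By induction over the calls, the two runs coincide with probability $1-o(1)$.

**Step 6: the output fails.** Let $h$ be the output of the null run, and let $h^\circ$ be $h$ with abstentions replaced by $0$. Conditioned on that run, each of
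$$\mathbb E_{\mathcal D}[gYs],\qquad\mathbb E_{\mathcal D}[gYh^\circ],\qquad\mathbb E_{\mathcal D}[Yh^\circ]$$
is a sum of independent terms over the light points, with variance at most $m^{-3}$.

The first has mean $\langle y',g\rangle\ge3.9\epsilon$, by (4). The other two have means of absolute value at most $m^{-2}$, because only sampled points contribute. Recall that $\epsilon\ge1/R$. By Chebyshev's inequality, with probability $1-o(1)$ the first is at least $3.8\epsilon$, and the other two are at most $\epsilon/10$ in absolute value.

For multigroup learning, $s=c_+\in\mathcal C$ and $\mathbb E[gY(s-h)]\ge3.7\epsilon$. This violates Definition 2.1.

For fair abstention, the error of $h$ equals $(\mu(h\ne{?})-\mathbb E[Yh^\circ])/2$. If this is at most $\epsilon$, then $h$ predicts on mass at most $2.1\epsilon$. Within $g$, the reliable pair predicts on mass $\mathbb E[gYs]\ge3.8\epsilon$. This violates Definition 2.2.

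The reduction thus succeeds with probability $o(1)$ on a random valid instance. This is a contradiction once $R_0(b)$ is large. ∎

### B.2 Exact ERM oracles

**Lemma B.1.** *The bound $\mathbb E|\langle y_i,\phi\rangle|\ge R^{-a}$ of Proposition 4.3 also holds for ERM reductions for multigroup learning.*

*Proof.* We change only the oracle and the definition of $v$.

Draw $2^{60R}$ independent uniformly random functions $\mathcal X\to\{\pm1\}$, called *decoys*. The null oracle returns the first maximizer, in a fixed order, among the constants, the decoys, and their negations. The real class also contains $\pm s$, which are returned only when strictly better. Thus $\log_2|\mathcal C|\le c_0R$.

Given a query $w$, put $\hat v=\mathrm{sign}(w)$ on the support of $w$, and zero elsewhere, if the support has at most $R$ points. Otherwise let $\hat v$ be $\lambda w$ clipped to $[-1,1]$, where $\lambda>0$ is chosen so that $\|\hat v\|_2^2=R$. Set $v=\hat v/\sqrt R$. For every $\pm1$-valued $c$,
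$$w\cdot c>w\cdot\hat v\quad\Longrightarrow\quad v\cdot c>\sqrt R.\tag{6}$$
In the first case the premise is impossible. In the second, $(\lambda w-\hat v)(c-\hat v)\le0$ pointwise, so the premise gives $\hat v\cdot(c-\hat v)>0$.

Next, a uniformly random $r$ satisfies
$$\Pr[w\cdot r\ge w\cdot\hat v]\ge(3/32)^{16R+1}.\tag{7}$$
We prove this by the block argument of [19]. Make each point with $|\hat v(x)|\ge1/4$ a block of its own. Divide the rest of the support into blocks on which $\|\hat v\|_2^2$ lies in $[1/16,1/8]$, except that the last block may be smaller. There are at most $16R+1$ blocks.

On a block of the first kind, the required inequality holds with probability at least $1/2$. On any other block $I$, we have $w_I\cdot\hat v_I\le\|w_I\|_2/2$. The Paley–Zygmund inequality and symmetry give $\Pr[w_I\cdot r_I\ge\|w_I\|_2/2]\ge3/32$. The blocks are independent, which proves (7).

To handle adaptivity, fix the examples and the reduction's coins. The null run is unchanged if we delete every decoy that is never returned with either sign. Each of its queries is therefore a query in the run determined by some set of at most $m$ decoys. For a fixed set, the other decoys are independent of those queries. By (7), the probability that some query has no decoy $r$ with $w\cdot r\ge w\cdot\hat v$ is at most
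$$m\,(2^{60R}+1)^m\exp\!\big(-(2^{60R}-m)(3/32)^{16R+1}\big)=o(1).$$

Outside this event, (6) shows that the real oracle returns $\pm s$ only if $|v^j\cdot s|>\sqrt R$. Steps 2, 3, 5, and 6 now apply, with the decoys included in the randomness of the null run. ∎

### B.3 Proof of Theorem 4.1

Theorem 3.1 gives one direction. For the other, suppose that a polynomial-time reduction exists. We construct a weak agnostic learner for $\mathcal F=\{\pm g:g\in\mathcal G\}$.

Let $y(x)=\mathbb E[z\mid x]$, and suppose that $|\langle y,g\rangle|\ge\alpha$. Apply Proposition 4.3 with $\epsilon=\alpha/4$ to whichever of $\pm y$ is a witness. We can sample $\phi$ from unlabeled examples so that $\mathbb E|\langle y,\phi\rangle|\ge\delta$, for a known $\delta=1/\mathrm{poly}(n,1/\alpha)$. Hence $|\langle y,\phi\rangle|\ge\delta/2$ with probability at least $\delta/2$.

Draw $O(1/\delta)$ such functions, and query each $\mathbb E[z\phi]$ with tolerance $\delta/8$. Return the best one, with the appropriate sign. Its correlation is at least $\delta/4$ with probability at least $2/3$.

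Lemma A.1 and inequality (2), applied to $2g-1=g+g-1$, turn this into an efficient SQ learner for $\mathcal G$. ∎

### B.4 Proofs of Theorem 4.2 and Corollary 4.4

Call $y_1,\dots,y_N$ *nearly orthogonal* if $|\langle y_i,y_j\rangle|\le1/N$ for all $i\ne j$.

**Lemma B.2.** *Given a reduction as in Proposition 4.3 or Lemma B.1, every nearly orthogonal family of $4\epsilon$-witnesses, one-sided for fair abstention, has size at most $2R^{2a}$.*

*Proof.* Otherwise pass to a subfamily of size $N=2R^{2a}+1\le2^R$. Its Gram matrix has operator norm at most $2$, so $\sum_i\langle y_i,\phi\rangle^2\le2$ for every $\phi$ bounded by $1$. Averaging over $i$ gives $R^{-a}\le\sqrt{2/N}$, a contradiction. ∎

*Proof of Theorem 4.2.* By Lemma B.2, it is enough to show that a width greater than $N^2$ at accuracy $4\epsilon$ yields $N$ nearly orthogonal witnesses. Observe that
$$\mathrm{dist}(g,P)=\max_{|y|\le1}\langle y,g-P\rangle,\qquad\mathrm{dist}^+(g,P)=\max_{|y|\le1,\ y\ge0\text{ on }g}\langle y,g-P\rangle.\tag{8}$$

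Suppose that $y_1,\dots,y_{i-1}$ have been chosen, where $i\le N$. List each of them $N$ times. This list has at most $N^2$ features, so it fails to approximate some group $g$.

The allowed combinations $P$ form a compact convex set. By the minimax theorem and (8), there is a $y_i$, nonnegative on $g$ in the one-sided case, with
$$\langle y_i,g\rangle-N\sum_{j<i}|\langle y_i,y_j\rangle|>4\epsilon.$$
Thus $y_i$ is a witness. Since $\langle y_i,g\rangle\le1$, its correlation with each earlier witness is at most $1/N$ in absolute value. ∎

*Proof of Corollary 4.4.* An ERM oracle gives an agnostic learner of size $O(\log|\mathcal C|)$. By Theorems 3.2 and 4.2, it remains to compare $D_\mu$ with $W_\mu$. Clearly $D_\mu\le W_\mu$.

Conversely, let a subspace of dimension $D$ approximate all groups to within $\epsilon\le1$. Choose an Auerbach basis $e_1,\dots,e_D$. This means that $\|e_j\|_1=1$, and that each coefficient of any $P$ in the subspace is at most $\|P\|_1$ in absolute value. The approximators of groups have $\|P\|_1\le2$.

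The set $A=\{\sum_j|e_j|\le D/\epsilon\}$ has mass at least $1-\epsilon$. List each feature $\epsilon e_j\mathbb 1_A/D$ exactly $\lceil2D/\epsilon\rceil$ times. Then $P\mathbb 1_A$ is an allowed combination, and so
$$W_\mu(\mathcal G,2\epsilon)\le D\lceil2D/\epsilon\rceil.\qquad∎$$

## C Deferred Proofs from Section 5

We prove Theorem 5.1. By Lemma B.2, a nearly orthogonal family of $N$ witnesses forces $K=\Omega_b(\epsilon N^{1/(2a)})$.

### C.1 Parities and conjunctions

Each nonconstant parity $\chi$ is a one-sided $1/2$-witness for the group $\{\chi=1\}$. Distinct parities are orthogonal, which gives the lower bound. The upper bound follows from $W\le|\mathcal G|$.

For conjunctions, take $t=\lfloor\log_2(1/(4\epsilon))\rfloor$. The parity of $t$ variables equals $1$ on the group where all of them equal $1$. This gives $\binom nt$ orthogonal one-sided $4\epsilon$-witnesses.

For the upper bound at accuracy $\eta$, list all conjunctions of length at most $\lceil\log_2(1/\eta)\rceil$, and approximate longer ones by zero. Then apply Theorem 3.2.

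### C.2 Halfspaces: upper bounds

We use the following known fact; see [8] and the references there. Under the standard Gaussian, every threshold function on $\mathbb R$ has an $L_1$ approximation with error $\epsilon$ by a polynomial of degree $O(\epsilon^{-2})$. The threshold at zero requires degree $\Omega(\epsilon^{-2})$.

Our features are the monomials of degree $O(k)$, restricted to the box $Q=[-n,n]^n$ and scaled into $[-1,1]$. There are $n^{O(k)}$ of them, and $\mu(Q^c)\le\epsilon/10$.

**Multigroup learning.** Take $k=O(\epsilon^{-2})$. By hypercontractivity, a univariate polynomial of degree $k$ with bounded $L_1$ norm has $L_2$ norm $e^{O(k)}$. After we substitute a unit linear form, its total coefficient weight in our features is $n^{O(k)}$.

A finite net of thresholds suffices, so the approximations persist on a fine enough grid. Theorem 3.2 gives $K=n^{O(\epsilon^{-2})}$.

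**Fair abstention.** Let $k=\lceil C\epsilon^{-2/3}\ln^{4/3}(1/\epsilon)\rceil$ for a large constant $C$, and let $\Lambda=20\sqrt k$. Write the group as $\{t\ge0\}$, where $t=u\cdot x-\theta$ and $\|u\|_2=1$.

If $\theta>\sqrt k$, the group has mass below $\epsilon/100$ and its abstention condition is automatic. If $\theta<-\sqrt k$, pass to the subgroup with $\theta=-\sqrt k$, which loses mass below $\epsilon/100$. So assume $|\theta|\le\sqrt k$.

With $T_k$ the Chebyshev polynomial, define
$$P(t)=\left(\frac{T_k(1+2t/\Lambda)}{T_k(1+\epsilon/(4\Lambda))}\right)^2.$$
Then $P\ge0$ everywhere, and $P\ge1$ for $t\ge\epsilon/8$. The bound $T_k(1+r)\ge\frac12(1+\sqrt{2r})^k$ gives
$$T_k(1+\epsilon/(4\Lambda))\ge\tfrac12\exp\big(\Omega(k^{3/4}\sqrt\epsilon)\big)\ge100/\epsilon.$$

For $t\le0$ we have $T_k(1+2t/\Lambda)^2\le1+(4|t|/\Lambda)^{2k}$. Gaussian moment bounds give $(\mathbb E|t|^{2k})^{1/(2k)}\le4\sqrt k$, also after rounding. Hence
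$$\mathbb E\big[P\,\mathbb 1[t\le0]\big]\le2\epsilon^2/10^4.$$

The function $P\mathbb 1_Q$ has coefficient weight $B=n^{O(k)}$ in our features. Run the algorithm of Theorem 3.2 with these features and $\tau=\epsilon^2/(4B)$. By (3),
$$\frac\epsilon2\,\mu\big(U\cap Q\cap\{t\ge\epsilon/8\}\big)\le\frac{\epsilon^2}{8}+\frac{2\epsilon^2}{10^4}.$$
The slab $\{0\le t<\epsilon/8\}$ and the set $Q^c$ each have mass at most $\epsilon/10$. Therefore $\mu(U)\le\epsilon/2$, including any mass lost in passing to a subgroup. The proof concludes as in Lemma A.2.

### C.3 Halfspaces: lower bounds

**Lemma C.1.** *Under the standard Gaussian on $\mathbb R$, every polynomial $P$ of degree at most $k$ has $\mathrm{dist}^+(\mathbb 1[t\ge0],P)=\Omega(k^{-3/2})$.*

*Proof.* Write $\Delta$ for this distance. Let $E(t)$ be the sum of the first $4k$ terms of the exponential series for $e^{-t^2/2}$. For $|t|\le\sqrt k$, the remainder is at most $(e/8)^{4k}\le\frac12e^{-k/2}$. So $E(t)$ is within a factor $2$ of $e^{-t^2/2}$ on this interval.

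The polynomial $q=PE$ has degree at most $9k$, and $\int_{-\sqrt k}^0|q|=O(\Delta)$. Let $H$ be the maximum of $|q|$ on $[-\sqrt k,0]$. Markov's inequality for derivatives gives $|q'|=O(k^{3/2}H)$ there. Hence $|q|\ge H/2$ on an interval of length $\Omega(k^{-3/2})$, and so $H=O(k^{3/2}\Delta)$.

The extremal property of Chebyshev polynomials gives
$$|q(t)|\le T_{9k}(1+2k^{-2})\,H=O(H)\qquad\text{for }0\le t\le k^{-3/2}.$$
Thus $|P|=O(k^{3/2}\Delta)$ on $[0,k^{-3/2}]$. If $P$ exceeds $1/2$ anywhere on this interval, then $\Delta=\Omega(k^{-3/2})$. Otherwise $(1-P)_+\ge1/2$ throughout the interval, which gives the same conclusion. ∎

Apply the minimax theorem to (8), with $P$ ranging over all polynomials of degree at most $k$. We obtain a function $\psi:\mathbb R\to[-1,1]$ that is orthogonal to these polynomials and satisfies $\mathbb E[\psi(t)\mathbb 1[t\ge0]]\ge5\epsilon$.

By the cited degree bound, we may take $k=\Theta(\epsilon^{-2})$. By Lemma C.1, we may instead take $k=\Theta(\epsilon^{-2/3})$ and also require $\psi\ge0$ on $[0,\infty)$.

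We embed $\psi$ in many directions, as in [9]. Let $N=\lfloor n^{k/4}\rfloor$. Since $\log N=o(\sqrt n)$, random choice gives unit vectors $u_1,\dots,u_N$ with pairwise inner products at most $n^{-1/4}$ in absolute value. Put $y_i(x)=\psi(u_i\cdot x)$. The Hermite expansion of $\psi$ has no terms of degree at most $k$, so for $i\ne j$,
$$|\langle y_i,y_j\rangle|\le|u_i\cdot u_j|^{k+1}<1/N.$$

Finally, average each $y_i$ over the grid cells, and shift its halfspace inward by the diameter of a cell. This preserves nonnegativity on the group. As the grid is refined, all the inner products converge to their Gaussian values. A sufficiently fine grid therefore carries $N$ nearly orthogonal $4\epsilon$-witnesses.

Lemma B.2 now gives $K=n^{\Omega(\epsilon^{-2})}$ for multigroup learning and $K=n^{\Omega(\epsilon^{-2/3})}$ for fair abstention. ∎
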